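# Linear Kernels for Grammatical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark's meta-algorithm for distributional learning identifies in the limit every language with a finite kernel, with no bound on the number of errors made on the way. We measure a kernel by the dimension of the space that its distributions span, and give a generic algorithm whose number of errors is polynomial in this dimension and in the length of the examples. It is also a polynomial-time exact learner from membership and equivalence queries. The result applies to Clark's models based on equality rules. The dimension can be exponentially smaller than the parameter of the known polynomial algorithms for congruential grammars. As an application, unambiguous and weighted operator precedence grammars are learnable in polynomial time from strings alone. For the context-based and inclusion-based models, we show that cryptographic assumptions exclude a polynomial bound. Linear algebra still extends the context-based approach: every unambiguous or weighted linear grammar has a finite kernel made of linear combinations of contexts. Finally, we refute Clark's conjecture on rational functions.

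## 1 Introduction

A learner in grammatical inference sees examples of an unknown language, or of an unknown function on strings, and must arrive at an exact description of it. We treat both problems together. The target is a function $f$ with values in a field $K$, which is either a fixed finite field or $\mathbb Q$. A language is identified with its characteristic function. The learner may ask for any value $f(w)$; for a language this is a membership query.

We use two criteria of success. In *identification in the limit* [2], the learner reads a sequence of examples containing every $w$ with $f(w)\neq0$, and its hypotheses must eventually be constant and correct. With a *minimally adequate teacher* (MAT) [3], it proposes hypotheses and receives a counterexample to each wrong one. Our hypotheses need not be grammars, but they can be evaluated in polynomial time without an oracle.

In Clark's framework [1], each symbol $q$ denotes a set $\mathbf D(q)$ defined from the target. A rule is valid if it is a correct inference about these sets. A finite set of symbols is a *kernel* if its valid rules generate the target. Theorem 1 of [1] states that a generic algorithm identifies in the limit every language with a finite kernel. Each update takes polynomial time, but the number of updates is not bounded.

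Later work extended the approach to more formalisms and richer primitives [4–6], again in the limit. Polynomial MAT algorithms are known for particular classes, such as c-deterministic grammars [7]. The closest to ours are those for congruential grammars [8, 9], which are polynomial in the number of congruence classes used. A separate line of work learns weighted automata in time polynomial in a rank [10, 11]. It requires the whole matrix of observations to have finite rank, and its extension to trees [12] requires queries about trees.

We combine these two ideas. The whole matrix may have infinite rank, and the learner sees no trees. We ask only that each positive example have *some* derivation whose constituents lie in a common space of small dimension. Our Theorem 1 gives a polynomial bound in that dimension, and Corollary 1 combines it with the full guarantee of [1]. Sections 5 to 7 give instances. Section 8 treats the context-based models, and Section 9 treats transductions.

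## 2 Linear representations

We first abstract from the way in which examples are put together, in the spirit of [4]. Write $\lambda$ for the empty string, and fix a constant $m\ge1$.

A *system* has finitely many sorts, each with a set of *items* and a set of *contexts*. The items of one distinguished sort are the *sentences*, on which $f$ is defined. A context $c$ and an item $x$ of the same sort combine into a sentence $c\odot x$. The sentence sort has a context $\square$ with $\square\odot w=w$. There is also a finite set $\Omega$ of sorted operations on items, of arities between $0$ and $m$. Put

$$Sub(w)=\{x\mid \exists c,\ c\odot x=w\},\qquad Con(w)=\{c\mid\exists x,\ c\odot x=w\},$$

and extend this notation to sets of sentences. We require the following.

- **S1.** Let $c$ be a context for the result of an operation $g$, and fix all but one of the arguments of $g$. Then there is a context $c'$ with $c'\odot x=c\odot g(\dots,x,\dots)$ for all $x$. Its size exceeds that of $c$ by at most a polynomial in the sizes of the fixed arguments.
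- **S2.** The operations, the map $\odot$, the context $c'$ and the sets $Sub(w)$ and $Con(w)$ are computable in polynomial time.
- **S3.** Every sentence $w$ is the value of a term over $\Omega$, called a *derivation* of $w$. A term with value in $Sub(w)$ that repeats no value along a branch has size polynomial in $|w|$.

Polynomials may also involve $|\Omega|$. Over $\mathbb Q$, running times may also depend polynomially on the length of the longest oracle answer. By S1, every subterm of a derivation of $w$ has its value in $Sub(w)$.

The basic example has strings as items and pairs of strings as contexts, with $(l,r)\odot x=lxr$. Its operations are $\lambda$, the letters and concatenation.

The *row* $\rho(x)$ of an item is the function $c\mapsto f(c\odot x)$, taken to be zero on contexts of other sorts. For a language, this is the distribution of $x$. We extend $\rho$ linearly, and the operations multilinearly, to formal linear combinations of items of one sort. We write $\langle c,z\rangle$ for $\rho(z)(c)$.

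**Definition 1.** A vector space $V$ is a *linear kernel* for a set $E$ of sentences if every $w\in E$ with $f(w)\ne0$ has a derivation in which the value of every subterm has its row in $V$. We write $\dim f$ for the least dimension of a linear kernel for the set of all sentences.

The space $V$ need not be closed under the operations, and nothing is required of the other derivations of $w$.

The next lemma says that linear dependencies between rows survive substitution. We state it in the form the algorithm uses.

**Lemma 1.** *Let $x_1,\dots,x_j$ be items and $e_1,\dots,e_j$ combinations of the same sorts. Suppose that $\langle c,g(x_1,\dots,x_j)\rangle\neq\langle c,g(e_1,\dots,e_j)\rangle$. Then for some $i$, and some items $b_1,\dots,b_{i-1}$ occurring in $e_1,\dots,e_{i-1}$ respectively, the context $c'$ given by S1 for $c$ and $g(b_1,\dots,b_{i-1},\cdot,x_{i+1},\dots,x_j)$ satisfies $\langle c',x_i\rangle\ne\langle c',e_i\rangle$.*

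*Proof.* The difference of the two values is

$$\sum_i\langle c,\ g(e_1,\dots,e_{i-1},\,x_i-e_i,\,x_{i+1},\dots,x_j)\rangle .$$

Expanding $e_1,\dots,e_{i-1}$ writes this as a linear combination of the numbers $\langle c',x_i-e_i\rangle$. One of them is therefore nonzero. ∎

## 3 Parsing

The *state* of the learner is a finite set $Q$ of items and a finite set $X$ of contexts containing $\square$. Let $Q^+$ consist of $Q$ and all results of applying one operation to members of $Q$; this includes the constants. The *table* is the matrix $(\langle c,x\rangle)_{x\in Q^+,\,c\in X}$.

**Definition 2.** A *rule* is a combination $z$ of members of $Q^+$ with $\langle c,z\rangle=0$ for all $c\in X$. A context $c$ *refutes* it if $\langle c,z\rangle\ne0$. It is *valid* if no context refutes it.

An equality rule of [1] is the special case $z=q-q'$. A context refutes some rule exactly when adding it to $X$ raises the rank of the table.

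Choose, by a fixed procedure, a set $B\subseteq Q$ whose rows restricted to $X$ form a basis for the span of the restricted rows of $Q$. Given a sentence $w$, the parser assigns combinations $e(x)$ of members of $B$ to some of the items $x\in Sub(w)$.

A *step* is an equation $x=g(x_1,\dots,x_j)$ between members of $Sub(w)$. It is *ready* if all the $e(x_i)$ are defined. Its *expansion* is then $z=g(e(x_1),\dots,e(x_j))$, a combination of members of $Q^+$.

Initially $e$ is nowhere defined. The parser repeatedly takes the first ready step for which $e(x)$ is undefined and $z$ agrees on $X$ with a combination of members of $B$ of the same sort. It defines $e(x)$ to be that combination, so that $z-e(x)$ is a rule. When no such step remains, it returns

$$H(w)=\begin{cases}\langle\square,e(w)\rangle&\text{if $e(w)$ is defined,}\\0&\text{otherwise.}\end{cases}$$

The function $H$ is the hypothesis. Computing it takes polynomially many field operations on the table, and no queries. Over $\mathbb Q$ the numbers have polynomial length. Indeed, unfolding the definition of $e(x)$ gives a term of polynomial size by S3, and each of its nodes applies a multilinear map whose coefficients come from the table by Gaussian elimination.

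**Lemma 2.** *If every rule is valid, then $\rho(e(x))=\rho(x)$ whenever $e(x)$ is defined. In particular, $H(w)\in\{0,f(w)\}$ for all $w$.*

*Proof.* Use induction on the order of definition. If $z$ is the expansion of the step that defines $e(x)$, then $\rho(x)=\rho(z)$ by Lemma 1, and $\rho(z)=\rho(e(x))$ by validity. ∎

We now analyse a completed run of the parser. A ready step with left side $x$ and expansion $z$ *clashes at* $c$ if $\langle c,x\rangle\neq\langle c,z\rangle$. This can be tested by queries. As in the counterexample analysis of [8], an error can be followed downwards to a false rule.

**Lemma 3.** *From a clash at $c$ one can find, in polynomial time, a context that refutes a rule. It is obtained from $c$ by at most $|Sub(w)|$ successive applications of S1.*

*Proof.* A step of arity zero never clashes. For any other clashing step, Lemma 1 provides an argument $x_i$ and a context $c'$ with $\langle c',x_i\rangle\ne\langle c',e(x_i)\rangle$. There are at most $m(|B|+1)^{m-1}$ candidates to test.

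Let $z'$ be the expansion of the step that defined $e(x_i)$. If $c'$ refutes the rule $z'-e(x_i)$, we are done. Otherwise that step clashes at $c'$, and we repeat the argument with it. Each repetition moves to an item defined earlier. ∎

If there is no clash, an error reveals a missing dimension. Let $New(w)$ be the set of left sides $x$ of ready steps for which $e(x)$ is undefined.

**Lemma 4.** *Suppose that $H(w)\neq f(w)$ and that no ready step clashes at a member of $X$. If $V$ is a linear kernel for $\{w\}$, then some $x\in New(w)$ has $\rho(x)\in V\setminus\operatorname{span}\rho(Q)$.*

*Proof.* If $e(w)$ were defined, by a step with expansion $z$, we would have

$$f(w)=\langle\square,w\rangle=\langle\square,z\rangle=\langle\square,e(w)\rangle=H(w).$$

So $e(w)$ is undefined, and $f(w)\ne0$. Take a derivation of $w$ with all its rows in $V$. In it, take a minimal subterm whose value $x$ has $e(x)$ undefined. The top step of this subterm is ready, so $x\in New(w)$.

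Suppose that $\rho(x)\in\operatorname{span}\rho(Q)$. Then $x$ agrees on $X$ with a combination of members of $B$, which can be taken of the sort of $x$ because different sorts have disjoint sets of contexts. As there is no clash, the expansion of the step agrees with this combination too. The parser would then have defined $e(x)$. ∎

## 4 A generic algorithm

The hypothesis $H$ is recomputed whenever the state changes.

```
1  E ← ∅;  Q ← ∅;  X ← {□}
2  for each example do
3      add it to E
4      repeat
5          if some c ∈ Con(E) refutes a rule then add c to X
6          else if some w ∈ E has H(w) ≠ f(w) then
7              if a ready step for w clashes at a member of X
8                  then add to X the context found by Lemma 3
9                  else Q ← Q ∪ New(w)
10     until the state does not change
11     output H
```

**Algorithm 1.** Learning with linear rules.

Put $M(n,P)=n+nP+|\Omega|(nP+1)^m$.

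**Theorem 1.** *In any system, and for any target $f$, Algorithm 1 has the following properties.*

1. *Each round takes time polynomial in the total size of $E$, and its hypothesis is correct on $E$.*
2. *Suppose that the examples seen so far have a linear kernel of dimension $n$, and that each has $|Sub(w)|\le P$. Then the state has changed at most $M(n,P)$ times. The same bound holds for the number of changes of hypothesis, and for the number of examples that were predicted wrongly on arrival.*
3. *If $\dim f$ is finite, the algorithm identifies $f$ in the limit.*
4. *If $\dim f$ is finite and the examples are the counterexamples of a MAT, the algorithm finds $f$ exactly, in time polynomial in $\dim f$ and the length of the longest counterexample.*

*Proof.* We begin with (2). Let $V$ be the linear kernel. By Lemma 4, each execution of line 9 raises the dimension of $V\cap\operatorname{span}\rho(Q)$. So line 9 is executed at most $n$ times, and $|Q|\le nP$. Each addition to $X$ raises the rank of the table. This rank never falls, and it is at most $|Q^+|\le nP+|\Omega|(nP+1)^m$. This bounds the changes of state. The hypothesis depends only on the state, and a wrongly predicted example forces the state to change.

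For (1), the rows of $Sub(E)$ span a linear kernel for $E$. By (2), there are only polynomially many changes of state. Every new context either belongs to $Con(E)$, or comes from a member of $X$ by at most $P$ applications of S1 with fixed arguments in $Sub(E)$. The sizes of contexts thus grow additively and remain polynomial. All other work is parsing and linear algebra. The loop ends only when $H$ is correct on $E$.

For (3), line 9 is executed at most $\dim f$ times in the whole run. After that $Q^+$ is fixed, so $X$ also changes only finitely often. It remains to show that a state which never changes again is correct. Suppose that a context $c$ refutes one of its rules. Then $f(c\odot x)\ne0$ for some $x\in Q^+$. The sentence $c\odot x$ eventually appears, which puts $c$ in $Con(E)$ and triggers line 5. Hence all rules are valid. By Lemma 2, $H$ vanishes wherever $f$ does. Every other sentence eventually belongs to $E$, where $H$ is correct.

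For (4), every counterexample changes the state. As in (3), this happens only finitely often. By (2), at any time the number of counterexamples is at most $M(\dim f,P)$, with $P$ polynomial in their maximum length. The time bound follows from (1). ∎

The algorithm is not told the dimension. Part (2) is meaningful even when $\dim f$ is infinite, since it concerns only the examples seen.

No language covered by [1] has to be given up. The following is the usual argument for merging reliable learners [13].

**Corollary 1.** *Fix any instance of the meta-algorithm of [1], and any system on the same sentences. There is a learner with polynomial update time that identifies in the limit every language having either a finite kernel in that instance or finite dimension in that system. Under the hypotheses of Theorem 1(2), it changes its hypothesis at most $2M(n,P)$ times.*

*Proof.* Run both learners. Charge ours for each round in which its state changes. Charge the other for each round in which its grammar changes or fails to generate an example seen so far. Output the hypothesis of the learner with fewer charges, preferring ours on a tie.

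A learner with finitely many charges is eventually correct. We proved this for ours above. For the other, it holds because every invalid rule is eventually removed.

The output can change only when the selected learner is charged. If either total is finite, this happens finitely often, and the learner finally selected is correct. If ours has at most $M$ charges, each learner is charged at most $M$ times while selected. ∎

## 5 Regular languages

Take strings as items, suffixes as contexts, and the operations $\lambda$ and $u\mapsto ua$ for $a\in\Sigma$. The row of $u$ is the quotient $v\mapsto f(uv)$. So $\dim f$ is at most the rank of the matrix $(f(uv))_{u,v}$, and Theorem 1 recovers the polynomial learnability of deterministic and weighted automata [3, 10, 11].

Let $Q$ be a kernel in the sense of [1, §5]. Its rules either extend the current prefix or replace it by one with the same quotient. By induction, valid rules give

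$$S\Rightarrow^* u\,[[q]]\quad\text{only if}\quad\rho(u)=\rho(q).\tag{1}$$

Every prefix of a positive example therefore has the row of a prefix of a member of $Q$. The number of these prefixes bounds $\dim f$.

The even linear model [14], [1, §5.1] is similar. The items are pairs $(u,v)$ with $|u|=|v|$, and their contexts are middle strings. Pairs are built from $(\lambda,\lambda)$ by the operations $(u,v)\mapsto(ua,bv)$, and are turned into sentences $uv$ or $uav$. The sentence sort has the single context $\square$ and adds one dimension. In both systems S1–S3 are immediate.

## 6 Congruential grammars

Fix $p\geq1$ and $m\ge2$. The items of sort $j\le p$ are $j$-tuples of strings, and the sentences are those of sort 1. A context of sort $j$ is a string with $j$ holes, filled in order. The constants are $\lambda$ and the letters. Every other operation concatenates the components of its arguments into at most $p$ possibly empty components. It uses each component once and preserves the order within each argument.

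Conditions S1 and S2 are clear. For S3, a term without repetitions on its branches has depth at most $|Sub(w)|$. At each depth at most $|w|$ nodes contain a letter, and a subterm containing no letter has depth at most $p$.

A grammar is *congruential* if all tuples generated by any one nonterminal have the same row. For $p=1$, a kernel $Q$ in the sense of [1, §6] gives $\dim f\le|Q|$. More generally, a congruential multiple context-free grammar of size $s$, whose rules use these operations and insert terminals, gives $\dim f=O(s)$. To see this, insert the terminals of each rule one at a time. By Lemma 1, each intermediate row depends only on the rule and the stage reached.

Theorem 1 therefore gives polynomial learnability in the parameters of [8, 9]. The dimension can be exponentially smaller than those parameters.

**Proposition 1.** *Let $L_d$ consist of the binary strings $w$ for which $\sum_iw_iw_{i+d}$ is odd. Over $\mathbb F_2$, its dimension is at most $(d+2)^2$, using concatenation alone. For fixed $p$ and $m$, any choice of derivations for its members uses $\Omega(2^d/d^{2p})$ distinct rows.*

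*Proof.* An automaton with $d+2$ states can guess a position $i$ and check that $w_i=w_{i+d}=1$. Its number of accepting paths modulo 2 is $f(w)$. The row of a string is a linear function of its transition matrix, which gives the upper bound.

Put $N=2m(p+1)d$. At least a quarter of the strings of length $N$ lie in $L_d$: however the other bits are fixed, the sum is a nonzero function of $w_1$ and $w_{d+1}$.

In a derivation of such a string $w$, keep descending to the longest argument until the total length is at most $N/2$. The item $x$ reached has length greater than $N/(2m)$. So one of its components, and one of the pieces of its context, each have length at least $d$. Every residue class modulo $d$ therefore has positions both inside and outside $x$. In each class, choose an outside position $j$ such that $j-d$ or $j+d$ is inside.

Consider the context of the same shape filled with zeros, and the one with a single 1 at position $j$. The difference of $\rho(x)$ on these two is the sum of the inside bits among $w_{j-d}$ and $w_{j+d}$. Thus the row and the placement of $x$ determine $d$ nonzero linear forms in disjoint sets of bits of $w$. One row and one placement account for at most $2^{N-d}$ strings, and there are at most $p(N+1)^{2p}$ placements. ∎

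Adding $\{a^ib^i\mid i\ge1\}$ over two new letters costs four more dimensions and preserves the lower bound. The resulting language has no weighted automaton, and all its congruential grammars have exponential size.

## 7 Operator precedence grammars

An *operator grammar* is a context-free grammar, with a set of start symbols, in which every right-hand side contains a terminal and has no two adjacent nonterminals. We surround sentences by end markers, using a root rule $S'\to\#S\#$ for each start symbol $S$. Floyd [15] defines three relations on terminals:

- $a\doteq b$ if a right-hand side contains $ab$ or $aAb$;
- $a\lessdot b$ if a right-hand side contains $aA$, and $b$ is the leftmost terminal of a form derived from $A$;
- $a\gtrdot b$ if a right-hand side contains $Ab$, and $a$ is the rightmost terminal of a form derived from $A$.

The grammar is an *operator precedence grammar* if no ordered pair is in more than one relation. These grammars generate a proper superclass of the visibly pushdown languages [16].

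In a weighted grammar, rules and start symbols carry weights in $K$, and $f(w)$ is the sum over derivation trees of the product of the weights. An unambiguous grammar with all weights 1 computes its characteristic function. Let $|G|$ be the total length of the right-hand sides.

A learner who knows the relations can parse and use tree methods, but there are $2^{\Theta(|\Sigma|^2)}$ possible choices of relations. Our learner is given none of them. It keeps one neighbouring letter on each side of a substring, a device taken from $k,l$-substitutability [17].

The items are triples $(a,x,b)$ with $x\in\Sigma^+$ and $a,b\in\Sigma\cup\{\#\}$. The sort records $a$, $b$ and the first and last letters of $x$. The contexts of this sort are the pairs $(l,r)$ such that $\#l$ ends in $a$ and $r\#$ begins with $b$. We put $(l,r)\odot(a,x,b)=lxr$.

The items with $|x|=1$ are constants. The binary operations take $(a,x,b)$ and $(a',y,b')$ to $(a,xy,b')$ when $x$ ends in $a'$ and $y$ begins with $b$; this is a condition on the sorts. Sentences form a separate sort with the single context $\square$, the constant $\lambda$ and the operations $(\#,x,\#)\mapsto x$. Conditions S1–S3 hold, and $|\Omega|=O(|\Sigma|^6)$.

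We use a basic fact from [15]. Cut some subtrees of a derivation tree down to their roots. The remaining frontier has no adjacent nonterminals. If terminals $a,b$ occur on it in this order with no terminal between them, there are three cases:

- they are siblings, and $a\doteq b$;
- the parent of $a$ is a proper ancestor of the parent of $b$, and $a\lessdot b$;
- the reverse holds, and $a\gtrdot b$.

In an operator precedence grammar, the two letters determine which case occurs.

A *segment* of a tree is the yield of an initial sequence of the children of a node other than the added root, where the sequence includes a terminal. It is a *phrase* if the sequence includes all the children. The next lemma is a version of the known local parsability of these grammars [18].

**Lemma 5.** *Suppose that $x$ occurs between $a$ and $b$ as a segment of some derivation tree. Then every occurrence of $x$ between $a$ and $b$, in any derivation tree, is a segment. The same holds for phrases.*

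*Proof.* Use induction on $|x|$. In the first tree write $x=u_0c_1u_1\cdots c_tu_t$, where the $c_i$ are the terminal children and each $u_i$ is empty or the phrase of a child. By induction, the nonempty $u_i$ are phrases in the second tree too. Cut them down to their roots in both trees.

The first tree shows that $a\lessdot c_1\doteq\cdots\doteq c_t$. So in the second tree the $c_i$ are children of one node $A$, and $a$ is not below $A$. Every uncut nonterminal node has a terminal child. Hence a cut root lying between two consecutive $c_i$ is itself a child of $A$.

If $u_0$ is empty, $c_1$ is the first child of $A$. Otherwise the root of $u_0$ is below $A$, since if it were not, cutting $A$ would leave two adjacent nonterminals. It is then the first child of $A$.

If $x$ was a phrase, then $c_t\gtrdot b$, and the symmetric argument shows that $x$ ends with the last child of $A$. If $x$ was not a phrase and $u_t\ne\lambda$, then $c_t\doteq b$, so the root of $u_t$ is again a child of $A$. In the remaining case $x$ ends with the child $c_t$. ∎

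**Corollary 2.** *The function computed by a weighted operator precedence grammar $G$ has dimension $O(|\Sigma|^4|G|)$. Weighted and unambiguous operator precedence grammars are therefore learnable from a MAT in time polynomial in the size of the grammar, the size of the alphabet and the length of the longest counterexample.*

*Proof.* Let $x$ be a segment between $a$ and $b$, and let $(l,r)$ be a context for $(a,x,b)$. By Lemma 5, $x$ is a segment in every tree for $lxr$. The node concerned is unique: a proper ancestor of a node whose yield contains $x$ has no terminal child inside $x$.

These trees thus correspond bijectively to triples consisting of a dotted rule $\delta=(A\to\alpha\cdot\beta)$ with a terminal in $\alpha$, a forest deriving $x$ from $\alpha$, and the rest of the tree. Given $\delta$, the possibilities for the rest depend only on $(l,r)$. Summing weights gives

$$f(lxr)=\sum_\delta O_\delta(l,r)\,I_\delta(x).\tag{2}$$

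In each sort, the rows of segments therefore lie in the span of at most $|G|$ functions $O_\delta$.

Given a tree for $w$, concatenate the children of each node from left to right. Every item formed is a single letter or a segment, apart from the final sentence. So $\dim f\le(|\Sigma|+1)^4(|G|+1)+1$. Over $\mathbb Q$ the values of $f$ have polynomial length. Now apply Theorem 1. ∎

## 8 Dual representations

### 8.1 A limit on polynomial bounds

Two further models in [1] are not based on equality. In the *context model*, $\mathbf D((l,r))=\{x\mid lxr\in L\}$. In the *inclusion model*, $\mathbf D(u)$ is the set of strings whose distribution contains that of $u$.

Angluin and Kharitonov [19] prove that nondeterministic automata are not polynomially predictable with membership queries, if any one of the following is intractable: deciding quadratic residuosity, inverting RSA, or factoring Blum integers.

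**Proposition 2.** *Under any of these assumptions, neither model has a MAT learner that runs in time polynomial in the total length of a kernel and the length of the longest counterexample.*

*Proof.* Let $A$ be a nondeterministic automaton over $\{0,1\}$, with states $1,\dots,N$ and initial state 1. Let $L_q$ be the language accepted from $q$. For $z\in\{0,1\}^k$, put $p_q=\#z\#1^q\#$, where $\#$ is now an ordinary third letter.

For the context model, let $L_{N+1},L_{N+2},L_{N+3}$ be $\{0\},\{1\},\{\#\}$, and put

$$L^z=L_1\cup\bigcup_{q\le N+3}p_qL_q .$$

Take as symbols the contexts $[h]=(h,\lambda)$, where $h$ is a prefix of some $p_q$. Then $[p_q]$ denotes $L_q$, so each letter $a$ has a symbol $T_a$ denoting $\{a\}$. The following rules are valid and generate $L^z$ from $[\lambda]$:

- $T_a\to a$ and $[h]\to T_a[ha]$;
- $[p_q]\to T_a[p_{q'}]$ for each transition, and $[p_q]\to\lambda$ for each final state;
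- copies for $[\lambda]$ of the rules for $[p_1]$.

For the inclusion model, put $L^z=L_1\cup\{up_q\mid u\text{ leads from }1\text{ to }q\}$. The distribution of $p_q$ consists of the pairs $(u,\lambda)$ with $u$ leading to $q$. It is contained in the distribution of $ap_{q'}$ for each transition from $q$ to $q'$ on $a$, and in that of $\lambda$ when $q$ is final. Also $p_1\in L^z$. The letters, the prefixes of the $p_q$ and the strings $ap_q$ therefore form a kernel.

In both cases the kernel has length polynomial in $N+k$, and $L^z$ agrees with $L_1$ on binary strings. A polynomial MAT learner gives a PAC learner with membership queries [20], with some polynomial time bound $T$. Run it for $T$ steps on examples of $L_1$, answering "no" to every query containing $\#$.

This run does not depend on $z$. It is a correct run for $L^z$ unless a query contains $\#z\#$, which for uniform $z$ has probability at most $T2^{-k}$. A polynomially bounded $k$ makes this negligible. We have then predicted $L_1$, contrary to [19]. ∎

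### 8.2 Linear grammars

Although the polynomial bound does not transfer, linear combinations do extend the reach of context-based learning. Earlier algorithms that output context-free grammars combine a bounded number of contexts by intersections, Boolean operations or regular operations [1, 5, 6]. Their guarantees assume that suitable primitives exist. For linear grammars we can prove that they do.

A *weighted linear grammar* has start weights, and weighted rules $A\to u$ and $A\to uA'v$ with $uv\neq\lambda$. We regard functions $h:\Sigma^*\to K$ as formal series, multiplied by concatenation. The quotients are $(a^{-1}h)(x)=h(ax)$ and $(hv^{-1})(x)=h(xv)$. For a letter $a$,

$$a^{-1}(hh')=(a^{-1}h)h'+h(\lambda)\,a^{-1}h',\qquad (hh')a^{-1}=h(h'a^{-1})+(ha^{-1})\,h'(\lambda).\tag{3}$$

We use three standard facts [21]. Rational series form an algebra closed under quotients. The right quotients of a rational series span a finite-dimensional space. A square matrix of rational series with invertible constant term has a rational inverse.

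Put $f_{(l,r)}(x)=f(lxr)$, and let $\mathcal B$ be the span of all these series. It is closed under both quotients.

**Definition 3.** A *dual kernel* for $f$ is a pair of finite-dimensional subspaces $W,W'\subseteq\mathcal B$ such that $W+W'$ contains $f$, and contains $a^{-1}W$ and $W'a^{-1}$ for every letter $a$.

The nonterminals of a given grammar need not lie in $\mathcal B$. We replace them using a division argument of the kind found in Cohn's theory of free power series rings [22].

**Lemma 6.** *Every function computed by a weighted linear grammar has a dual kernel.*

*Proof.* Split the rules so that they have the forms $A\to\lambda$, $A\to aA'$ and $A\to A'a$. Write the series of each nonterminal as a left part, from the first two forms, plus a right part, from the third. Let $F$ be the row vector listing the constant series 1 and the left parts. Let $F'$ list the right parts. Put

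$$\mathcal M=\{F\gamma\mid\gamma\text{ a column vector of rational series}\}.$$

There are scalar matrices $C_a,C'_a$ with $F'=\sum_a(FC_a+F'C'_a)a$. Hence

$$F'=F\Big(\sum_aC_aa\Big)\Big(I-\sum_aC'_aa\Big)^{-1}.$$

So $\mathcal M$ contains the series of all nonterminals. It therefore contains $f$ and the entries of every $a^{-1}F$. It also contains all rational series, since 1 is an entry of $F$. By (3), it is closed under left quotients.

Let $\mathcal H$ be the vector space of rational columns $\gamma$ with $F\gamma\in\mathcal B$. By (3), if $\gamma\in\mathcal H$ and $\gamma(\lambda)=0$, then $\gamma a^{-1}\in\mathcal H$. Choose members of $\mathcal H$ whose constant terms form a basis of $\{\gamma(\lambda)\mid\gamma\in\mathcal H\}$. Make them the columns of a matrix $\Gamma$.

We claim that each $\gamma\in\mathcal H$ equals $\Gamma s$ for a rational column $s$, and that $\Gamma(sv^{-1})\in\mathcal H$ for every string $v$. Define $\gamma_v\in\mathcal H$ and scalar columns $s(v)$ recursively by

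$$\gamma_\lambda=\gamma,\qquad\Gamma(\lambda)s(v)=\gamma_v(\lambda),\qquad\gamma_{av}=(\gamma_v-\Gamma s(v))a^{-1}.$$

Then $\gamma_v=\Gamma s(v)+\sum_a\gamma_{av}a$. Iterating gives, for every $j$,

$$\gamma_v=\Gamma\sum_{|y|<j}s(yv)\,y+\sum_{|y|=j}\gamma_{yv}\,y .$$

The last sum vanishes on strings shorter than $j$. Thus $\gamma_v=\Gamma(sv^{-1})$, and in particular $\gamma=\Gamma s$. Some set of rows of $\Gamma$ forms a square matrix with invertible constant term. Solving on those rows shows that $s$ is rational. This proves the claim.

Put $J=F\Gamma$, and let $W\subseteq\mathcal B$ be the span of its entries. The series $f$ and the entries of all $a^{-1}J$ lie in $\mathcal M\cap\mathcal B$. By the claim, each has the form $Js$. Let $R$ be the span of all right quotients of these finitely many columns $s$. Then $R$ is finite-dimensional and closed under right quotients, and $JR\subseteq\mathcal B$. Put

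$$W'=\{J(t-t(\lambda))\mid t\in R\}\subseteq\mathcal B .$$

We have $JR\subseteq W+W'$, so $W+W'$ contains $f$ and every $a^{-1}W$. Finally, (3) gives $(J(t-t(\lambda)))a^{-1}=J(ta^{-1})\in JR$. ∎

The learner now keeps a set $Q$ of contexts, initially $\{(\lambda,\lambda)\}$, and a set $X$ of strings, initially $\{\lambda\}$. Let $Q^+$ consist of $Q$ and the contexts $(la,r)$ and $(l,ar)$ with $(l,r)\in Q$. Extend the notation $f_y$ linearly to combinations $y$ of contexts.

Call a pair $Y,Y'$ of subspaces of $K^Q$ *closed* if each $a^{-1}f_y$ with $y\in Y$, and each $f_ya^{-1}$ with $y\in Y'$, agrees on $X$ with some $f_z$, $z\in Y+Y'$. This depends only on the table indexed by $Q^+\times X$. The greatest closed pair is found by starting from $(K^Q,K^Q)$ and repeatedly restricting each space to the vectors that meet its condition. At most $2|Q|$ restrictions occur. Each space is an iterated preimage described by one linear system of polynomial size in the table entries, so the computation is polynomial also over $\mathbb Q$.

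The state *succeeds* if, for this pair, $f$ agrees on $X$ with some $f_z$, $z\in Y+Y'$. We then form a grammar with one nonterminal for each basis vector of $Y$ and one for each basis vector of $Y'$. Its rules are read from

$$f_y=f_y(\lambda)+\sum_aa\,(a^{-1}f_y)\quad(y\in Y),\qquad f_y=f_y(\lambda)+\sum_a(f_ya^{-1})\,a\quad(y\in Y'),$$

with each quotient replaced by a combination that agrees with it on $X$. The vector $z$ gives the start weights. All choices follow a fixed procedure.

After each example, the learner adds substrings of the examples to $X$, one at a time, as long as they raise the rank of the table. If the state succeeds, it outputs the grammar. Otherwise it adds all contexts of the examples to $Q$ and outputs the empty grammar.

**Theorem 2.** *This learner has polynomial update time. It identifies in the limit every function computed by a weighted linear grammar, and in particular every unambiguous linear language.*

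*Proof.* The sets $Q$ and $X$ are drawn from the examples, so each update is polynomial.

The dual kernel of Lemma 6 lies in the span of finitely many nonzero series $f_{(l,r)}$. Each of these contexts eventually occurs in an example. A failure after that point puts them all in $Q$. The preimages of $W$ and $W'$ in $K^Q$ then form a closed pair, and the state succeeds for every $X$. So there are only finitely many failures.

Hence $Q$, and then $X$, become constant. Suppose that $z\in K^{Q^+}$ and that $f_z$ vanishes on the final $X$ but not at a string $x$. Then $x$ is a substring of a positive example, and would eventually raise the rank. So every agreement used in the final grammar is an identity of series. By induction on length, each nonterminal $y$ computes $f_y$, and the grammar computes $f$. ∎

Identification in the limit alone could be achieved by enumerating grammars. The point here is that a distributional kernel always exists and is found by linear algebra, with no preset bound on the number of contexts in a primitive.

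The class also contains languages that are not context-free. Over $\mathbb F_2$, the set of strings $a^ib^jc^k$ satisfying exactly one of $i=j$ and $j=k$ is a sum of two unambiguous linear languages. Ogden's lemma, applied to $a^tb^tc^{t+t!}$ with the letters $a$ marked, shows that it is not context-free.

## 9 Transductions

In the transducer model of [1, §10], the sentences and items are pairs in $\Sigma^*\times\Delta^*$, and the contexts are pairs of suffixes. The operations are the constant $(\lambda,\lambda)$ and appending a letter to either component. Property (1) holds as before. The dimension is thus at most the number of prefixes of members of a kernel, and Theorem 1 gives a polynomial bound once membership queries are allowed.

Clark conjectures that this model covers all rational functions. It does not, even for total functions.

**Proposition 3.** *Let $\tau(a^n)=\lambda$ for even $n$ and $\tau(a^n)=b^n$ for odd $n$. This total rational function has no finite kernel in the model of [1, §10].*

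*Proof.* A transducer computes $\tau$ by guessing the parity and checking it at the end. Let $n$ be even. By (1), a valid derivation of $(a^n,\lambda)$ ends at a symbol with the same quotient as $(a^n,\lambda)$. The only pair with input $a$ in that quotient is $(a,b^{n+1})$. Different even $n$ therefore need different symbols. ∎

Rational functions are learnable by other means, using look-ahead [23]. Lemma 6 shows that they also have distributional kernels. Every rational function $\tau$ has an unambiguous transducer [24], so $\{u\#\tau(u)^R\}$, where $R$ denotes reversal, is an unambiguous linear language.

With translation queries, Theorem 1 also reaches context-free transductions. Give each rule of an unambiguous operator precedence grammar an output template. This is a string over $\Delta$ and the nonterminal occurrences of the rule, using each occurrence exactly once, in any order. The resulting *syntax-directed translation* is a partial function $\tau$. Conversion from infix to postfix notation is an example.

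**Corollary 3.** *These translations are learnable from translation and equivalence queries in time polynomial in the size of the grammar with its templates and alphabets, and in the length of the longest counterexample.*

*Proof.* We use the standard numerical coding of strings. Regard the letters of $\Delta$ as nonzero digits in base $\theta=|\Delta|+1$, and write $\mathrm{val}(v)$ for the value of $v$. Over $\mathbb Q$, put $f(w)=\theta^{|\tau(w)|}+\mathrm{val}(\tau(w))$ on the domain of $\tau$, and $f(w)=0$ elsewhere. These values have polynomial length and determine $\tau$.

Split a tree as in the proof of Corollary 2. Its output has the form $y_0v_1y_1\cdots v_jy_j$. The $v_i$ depend only on $\delta$ and the forest, and the $y_i$ only on $\delta$ and the rest of the tree. The code of this output is a linear combination of the $2j+1$ numbers

$$\theta^{|v_{i+1}\cdots v_j|}\quad(0\le i\le j),\qquad\mathrm{val}(v_i)\,\theta^{|v_{i+1}\cdots v_j|}\quad(1\le i\le j),$$

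with coefficients depending only on the $y_i$. Summing over trees gives (2) with $2j+1\le2|G|$ terms for each $\delta$. Hence $\dim f=O(|\Sigma|^4|G|^2)$.

Run Algorithm 1 and decode its hypotheses, treating a value that is not a code as undefined. A counterexample to the decoded hypothesis is a counterexample to $H$, so Theorem 1 applies. ∎

## 10 Discussion

For the models of [1] based on equality rules, we have replaced convergence in the limit by a polynomial bound, and the size of the kernel by its dimension. For numerical targets and translations, a finite-dimensional kernel may contain infinitely many distinct rows. For languages in a fixed system, a space of dimension $n$ contains at most $2^n$ rows of zeros and ones. The gain there is in efficiency, and Proposition 1 shows that it can be exponential.

Algorithm 1 outputs tables with a parser, which need not have small equivalent grammars. The dual learner outputs weighted grammars, but we have proved no polynomial bound on the data that it needs. Proposition 2 relies on ambiguity, so it leaves open whether weighted linear grammars are learnable from a MAT in polynomial time.
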